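# Efficient Online Submodular Minimization with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online submodular minimization when the decision maker pays for every element it adds or removes, and is compared with the best sequence of sets in hindsight. On a ground set of $n$ elements, we give a polynomial time randomized algorithm that uses only value oracles and has competitive ratio $n^{o(1)}$. Convex function chasing gives the ratio $n+1$, and for general convex costs a linear ratio is unavoidable.

**Keywords:** submodular optimization, online learning, switching costs, competitive analysis

## 1. Introduction

Hazan and Kale (2012) showed that submodularity makes online decisions over the subsets of an $n$-element set tractable. Their algorithms run in polynomial time and do almost as well as the best fixed set. Many decision problems ask for more: changing a decision is expensive, and no fixed decision stays good for long. The usual measure is then the *competitive ratio*, which compares the algorithm's total cost, including the cost of its changes, with that of the best sequence of decisions.

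Their example of a factory illustrates this. The factory chooses which of $n$ products to make, and its cost is a submodular function that varies with the market. Opening or closing a production line also costs money. Reacting to every fluctuation is wasteful, and so is ignoring a lasting change. Since products share costs, the right response may be to open or close many lines together.

General methods give either an inefficient algorithm or a large ratio. Treating the problem as a metrical task system requires $2^n$ states and gives the ratio $O(n^2)$. Passing to the Lovász extension and chasing convex functions gives $n+1$. A sublinear ratio is impossible for either of these general problems.

Efficiency is a serious obstacle to exploiting more structure. To avoid moving, an algorithm should know which other sets are cheap. But polynomially many value queries cannot approximate a submodular function everywhere within a factor much better than $\sqrt n$ (Goemans et al., 2009). Cheap sets may therefore stay hidden until a later cost function points to them.

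We show that an efficient algorithm can nevertheless attain the ratio
$$\exp\big(O(\log^{2/3}n\,(\log\log n)^{1/3})\big)=n^{o(1)},$$
independently of the number of rounds. The algorithm works in the full information model of Hazan and Kale, in which all past cost functions remain available for queries.

The main step is a result on prediction. We compute a sequence of regularized leaders and show that each one is already good for the *next* cost function. The leaders computed later are cheap for that function, and submodularity implies that small Lipschitz perturbations of their average are cheap too. An adaptive regularizer ensures that the step between consecutive leaders is nearly such a perturbation. This certificate is assembled in hindsight, so the algorithm never has to find it. A recursion over blocks of rounds then converts good prediction into low switching cost.

### 1.1 Related Work

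Metrical task systems were introduced by Borodin et al. (1992). On any $N$-point metric their randomized competitive ratio lies between $\Omega(\log N)$ and $O(\log^2N)$ (Bubeck et al., 2021, 2023). Sellke (2020) obtains the ratio $n+1$ for convex functions in any $n$-dimensional normed space. This is the best published bound we know for our problem. Christianson (2026) proves a linear lower bound for convex chasing, including in $\ell_1$.

Bhattacharya et al. (2023) obtain logarithmic ratios for packing and covering constraints that may be slightly violated. Buchbinder et al. (2025) apply this to submodular maximization. Constraints such as $x_i\le x_j$, which arise in minimization, are outside that framework.

We borrow several ideas. Lemma 12 is Razborov's (1992) argument on submodular complexity measures, and its use on slices in Lemma 13 is in the spirit of Berkowitz (1982). Lemma 6 is a be-the-leader argument (Kalai and Vempala, 2005). Our regularizer imitates Doob's upcrossing strategy, and forces the leaders to pass tests that a martingale would pass, as in defensive forecasting (Vovk et al., 2005). See Kesselheim et al. (2026) for posterior-based methods in competitive analysis. Lemma 11 adapts a discretization of Cosson and Massoulié (2024).

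## 2. Preliminaries and Problem Statement

Throughout, $n\ge2$ and logarithms have base 2.

### 2.1 Submodular Functions

A function $f:2^{[n]}\to\mathbb R$ is *submodular* if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$. It is *1-Lipschitz* if $|f(A)-f(B)|\le|A\triangle B|$. We write $\chi_S$ for the characteristic vector of $S$.

Functions are given by value oracles with rational answers. Submodular functions can be minimized in polynomial time, also over a sublattice described by implications. Linear programs given by separation oracles can be solved exactly in polynomial time. For both facts see Grötschel et al. (1988).

### 2.2 Online Submodular Minimization with Switching Costs

An initial set $S_0$ is given. Nonnegative submodular functions $f_1,f_2,\dots$ are fixed in advance and revealed one at a time. For a finite sequence, define
$$\mathrm{OPT}=\min_{S_1,S_2,\dots}\ \sum_t\big[f_t(S_t)+|S_t\triangle S_{t-1}|\big].$$
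We consider two settings.

- *Switching cost setting.* The decision maker receives $f_t$, chooses $S_t$, and pays $f_t(S_t)+|S_t\triangle S_{t-1}|$.
- *Prediction setting.* The functions are 1-Lipschitz. The decision maker chooses $S_t$ before receiving $f_t$, and pays only $f_t(S_t)$.

All functions received so far may be queried. An algorithm is *efficient* if round $t$ takes time polynomial in $n$, $t$ and the bit length of the values. When the horizon is fixed in advance, we allow time polynomial in the horizon. By the triangle inequality, we may let an algorithm make and pay for extra moves between rounds.

We will use the following fact.

> $(*)$ As a function of the initial set, $\mathrm{OPT}$ is nonnegative, 1-Lipschitz, submodular, and computable in polynomial time.

Indeed, the sum above is jointly submodular in $(S_0,S_1,\dots)$, and partial minimization preserves submodularity.

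### 2.3 Statement of Main Results

**Theorem 1** *In the switching cost setting there is an efficient randomized algorithm such that, for every finite sequence of nonnegative submodular functions,*
$$\mathbf E[\mathrm{cost}]\ \le\ \exp\big(O(\log^{2/3}n\,(\log\log 2n)^{1/3})\big)\cdot\mathrm{OPT}+O(1).$$

It is derived from the following result, in which $\hat g$ denotes the Lovász extension of $g$.

**Theorem 2** *Let $m\ge2$ and $D\ge1$ be integers, and let $r=m^D$. There is an efficient deterministic algorithm for $r$ rounds of the prediction setting, with cost functions $g_1,\dots,g_r$, that outputs $y_s\in[0,1]^n$ before receiving $g_s$ and satisfies*
$$\sum_{s=1}^r\hat g_s(y_s)\le\Gamma\cdot\mathrm{OPT},\qquad \max_s\|y_s-\chi_{S_0}\|_1\le\Gamma\cdot\mathrm{OPT},$$
*where $\Gamma=(m\log^D(nr))^{O(1)}$.*

The proof also handles constraints that change over time.

**Corollary 3** *Theorem 1 holds when each $f_t$ is $+\infty$ outside a nonempty sublattice, given by constraints of the forms $i\in S$, $i\notin S$ and $i\in S\Rightarrow j\in S$. In particular, nonnegative submodular costs on $\{0,\dots,B\}^d$ with $\ell_1$ switching costs admit the ratio $(dB)^{o(1)}$, in time polynomial in $d$, $B$, $t$ and the bit length.*

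### 2.4 The Lovász Extension

Let $\mathcal K=[0,1]^n$. For $y\in\mathcal K$, put $\hat g(y)=\mathbf E_\tau[g(\{y>\tau\})]$, where $\tau$ is uniform in $[0,1]$ and $\{y>\tau\}=\{i:y(i)>\tau\}$. The following properties are standard (Fujishige, 2005).

**Proposition 4** *If $g$ is submodular, then $\hat g$ is convex and piecewise linear. At each point it has a subgradient whose entries are marginal values of $g$, computable with $n+1$ queries. If $g$ is 1-Lipschitz, these entries lie in $[-1,1]$, and $\hat g$ is 1-Lipschitz in $\ell_1$.*

We enlarge $[n]$ to a set $V$ of $3n$ *points* by adding $2n$ *anchors*. Every $y\in\mathcal K$ is extended to be $0$ on the first $n$ anchors and $1$ on the others. For $y\in\mathbb R^V$, write $\partial y(i,j)=y(i)-y(j)$.

The next lemma, proved in the appendix, is the property of submodular functions that takes us beyond convexity.

**Lemma 5** *Let $g$ be nonnegative, submodular and 1-Lipschitz, and let $L\ge10\log n$ be an integer. Let $y_1,\dots,y_p\in\mathcal K$ have average $\bar y$, and put $\bar\rho=\frac1p\sum_t|\partial y_t|$. Suppose $u\in\mathbb R^V$ vanishes on the anchors and $|\partial u|\le\bar\rho/(10L^2)$ on all pairs. Then $\bar y+u\in\mathcal K$ and*
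$$\hat g(\bar y+u)\le O(L)\cdot\frac1p\sum_t\hat g(y_t)+n2^{-L}.$$

## 3. The Prediction Setting

This section proves Theorem 2. Set
$$L=20\lceil\log(nr)\rceil,\qquad\delta=2^{-L},\qquad q=mD,\qquad\eta=\frac1{10L^2q}.$$
Note that $\eta\ge16\delta$. A *scale* is a power of two in $[\delta^2,1/\delta]$, so there are $J=3L+1$ scales. The symbol $\lesssim$ hides a factor $(mL^D)^{O(1)}$ with an absolute constant in the exponent.

### 3.1 The Algorithm

**Windows.** The *root window* is $\{1,\dots,r\}$, at depth $0$. Each window $W$ of depth less than $D$ is divided into $m$ consecutive children $W_1,\dots,W_m$ of equal length. We identify the leaves with rounds. The last round of $W$ is $\mathrm{end}(W)$. The *span* of $W$ consists of $W$ and the time just before its first round.

Define sets of *witness times* by
$$F(\mathrm{root})=\{r\},\qquad F(W_c)=F(W)\cup\{\mathrm{end}(W_c),\dots,\mathrm{end}(W_m)\}.$$
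The smallest element of $F(W)$ is $\mathrm{end}(W)$, and $|F(W)|\le q$. If $W'\subseteq W$, then $F(W)\subseteq F(W')$.

**Variables.** At time $t$ we optimize over $z=(x,a,M^1,\dots,M^{D-1})$. Here $x=(x^1,\dots,x^r)\in\mathcal K^r$ is a trajectory, $a\in\mathbb R^V$, and each $M^d$ is a pseudometric on $V$. Put $x^0=\chi_{S_0}$, and define two more pseudometrics by
$$M^0(i,j)=|\partial x^0(i,j)|+a_i+a_j\quad(i\ne j),\qquad M^D=|\partial x^t|.$$
The feasible region is the polyhedron $\mathcal Z_t$ given by
$$a_i\ge|x^t(i)-x^0(i)|\quad(i\in V),\qquad M^0\ge M^1\ge\dots\ge M^D.$$

We denote the solution at time $t$ by $z_t$, and its parts by $x_t^s$, $a_{t,i}$ and $M^d_t$. Let $X_t=x^t_t$. At time $0$, take every $x_0^s=x^0$, $a=0$, and every $M^d_0=|\partial x^0|$.

**Losses.** Let $\theta_s$ be the subgradient of $\hat g_s$ at $X_{s-1}$ from Proposition 4. For a parameter $\kappa\in(0,1]$, define the convex function
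$$\ell_t(x)=\kappa\langle\theta_t,x^t\rangle+\sum_{s:\,t\in F(s)}\frac{\hat g_s(x^s)+\|x^s-x^{s-1}\|_1-\kappa\langle\theta_s,x^s\rangle}{|F(s)|}.$$
It is known at time $t$. For a fixed $x$, the terms containing $\kappa$ cancel in $\sum_t\ell_t(x)$.

**Penalties.** The regularizer consists of two kinds of convex penalties. Each has a movable breakpoint $b$.

For every point $i$ and scale $R$ there is a *ramp* $(a_i-b)_+$, initially with $b=2R$. If $b=2R$ and the current solution has $a_i>2R$, the ramp *fires*: we set $b=R$ and record a *gain* of $R$.

There is a *test* for every choice of:

- a window $W$ of depth $d<D$ and an ordered pair $i\ne j$;
- a monitored quantity $N$, equal to either $M^{d+1}(i,j)$ or $\partial x^t(i,j)$, where $t$ is the current time;
- scales $w,U$ and an integer $c\ge0$ with $(c+1)w\le U$.

Its penalty is
$$\beta\,\big(2U-M^d(i,j)+(N-b)_+\big)_+ .$$
Since $N\le M^d(i,j)$ and $b\ge0$, this lies in $[0,2\beta U]$ on $\mathcal Z_t$. Initially $b=(c+1)w$ and $\beta=\beta_0$, where $\beta_0$ is $\delta/2$ divided by the total number of tests. That number is $\delta^{-O(1)}$. A test is updated at the current solution by one of two rules.

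- If $b=(c+1)w$, $N>b$ and $M^d(i,j)\le U$, it *fires*. We set $b=cw$, record a gain of $\beta w$, and then multiply $\beta$ by $1+w/(4U)$.
- If $b=cw$ and $N<b$, it *resets* to $b=(c+1)w$.

Oscillation of $N$ thus becomes exponentially expensive unless $M^d$ is raised. For $d\ge1$, repeatedly raising $M^d$ is in turn detected by the tests of the parent window.

The objective at time $t$ is
$$\Phi_t(z)=\sum_{s\le t}\big[\ell_s(x)+J\|x^s-x^{s-1}\|_1\big]+\text{(ramps)}+\text{(active tests)}.$$

**Algorithm 1** Follow-The-Tested-Leader

Activate the tests of the root. For $t=1,\dots,r$:

1. Predict $X_{t-1}$, receive $g_t$, and compute $\theta_t$.
2. Remove the tests of all windows ending at $t$.
3. Find a minimizer $z_t$ of $\Phi_t$ over $\mathcal Z_t$.
4. For every depth $d\ge1$ at which a window ends at $t$, replace $M^d_t$ by $|\partial X_t|$.
5. Update the ramps and active tests at $z_t$.
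6. Activate the tests of all windows whose first round is $t+1$.

Step 4 lowers a final segment of the chain $M^1\ge\dots\ge M^D$, so it preserves feasibility. The lowered variables occur in active tests only as monitored quantities. Hence $z_t$ is still a minimizer.

Step 3 is a linear program with a separation oracle given by Proposition 4. Earlier solutions affect it only through the $\theta_s$, the breakpoints and the weights, all of which have polynomial bit length. The algorithm is therefore efficient.

### 3.2 Stability of the Leaders

Let $G$ and $G'$ be the total gains of the ramps and of the tests, respectively.

**Lemma 6** *For every $x\in\mathcal K^r$,*
$$\sum_t\ell_t(x_t)+G+\tfrac12G'\le\sum_s\big[\hat g_s(x^s)+(2J+1)\|x^s-x^{s-1}\|_1\big]+1.$$

**Proof** Let $\Phi_t^+$ be the objective at the end of round $t$, and let $\Phi_0^+\ge0$ be the initial objective.

Moving the breakpoint of a firing penalty adds a constant, equal to its gain, in a neighborhood of $z_t$. A reset changes nothing in a neighborhood of $z_t$. By convexity, $z_t$ remains a minimizer after all the breakpoints have moved. Increasing weights and activating tests can only increase the objective. Thus
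$$\min_{\mathcal Z_t}\Phi_t^+\ge\Phi_t(z_t)+(\text{gains at time }t).$$

Next put $\mu_i=|x_t^t(i)-x_t^{t-1}(i)|$. Form $\tilde z$ from $z_t$ by adding $\mu_i$ to $a_i$, and adding $\mu_i+\mu_j$ to $M^d(i,j)$ for $i\ne j$ and $1\le d<D$. Then $\tilde z\in\mathcal Z_{t-1}$.

Compare the penalties at $z_t$ at time $t$ with those at $\tilde z$ at time $t-1$. In every test, $M^d(i,j)$ increases by $\mu_i+\mu_j$ and $N$ increases by at most this much. So no test penalty increases. The ramps increase by at most $J\|\mu\|_1$, which is matched by the new movement term in $\Phi_t$. Therefore
$$\Phi_t(z_t)\ge\min_{\mathcal Z_{t-1}}\Phi_{t-1}^++\ell_t(x_t)-\sum_{\text{tests removed at }t}2\beta U.$$

Each firing increases $2\beta U$ by half its gain. The removal terms therefore total at most $1+G'/2$. Summing over $t$ gives
$$\min_{\mathcal Z_r}\Phi_r^+\ge\sum_t\ell_t(x_t)+G+\tfrac12G'-1.$$
No test remains at time $r$. To finish, evaluate $\Phi_r^+$ at $x$, with $a_i=|x^r(i)-x^0(i)|$ and $M^d=|\partial x^r|$ for $d\ge1$. ∎

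Apply the lemma to the constant trajectory $x^0$. Since the $\hat g_s$ are 1-Lipschitz and $\|\theta_s\|_\infty\le1$,
$$G+\tfrac12G'\le2nr+1.\tag{1}$$
In particular, no ramp of scale $1/\delta$ fires. Let $\bar a_i=\max_ta_{t,i}$. If $\bar a_i>2\delta^2$, then a ramp for $i$ with gain at least $\bar a_i/4$ fires. Hence
$$\sum_{i\in V}\bar a_i\le4G+1.\tag{2}$$

For a window $W$ of depth $d$, define its *amplitude* by
$$A_W(i,j)=\max_{t\in\mathrm{span}(W)}M^d_t(i,j).$$
This is a pseudometric that dominates $|\partial X_t|$ throughout the span. If $W'\subseteq W$, then $A_{W'}\le A_W$. By (1) and (2), $A_W\le1/\delta$.

Let $u_s=X_{s-1}-X_s$.

**Lemma 7** *Fix a window $W$ and a pair $(i,j)$, which we omit from the notation.*

*(a) The sum of $A_{W_c}$ over the children satisfying $A_{W_c}\ge8\max\{\delta,|\partial X_{\mathrm{end}(W_c)}|\}$ is $O(L^2A_W)$.*

*(b) For $v\ge4\delta^2$, the number of rounds $s\in W$ with $|\partial u_s|>v$ is $O(LA_W^2/v^2)$.*

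**Proof** Both claims are immediate for a leaf. Otherwise let $d$ be the depth of $W$. A *crossing* of an interval is a passage from strictly below it to strictly above it, or the reverse. We claim that a monitored quantity crosses $[cw,(c+1)w]$ only $O(LA_W/w)$ times during the span.

If there is a crossing, then $A_W>(c+1)w$. Consider the test for which $U$ is the smallest scale that is at least $A_W$. Its condition $M^d\le U$ always holds. The number of crossings is therefore at most twice its number of firings, plus two for the endpoints of the span. By (1), its weight grows by a factor of at most $\delta^{-O(1)}$. So it fires $O(LU/w)$ times, which proves the claim.

For (a), take a child in the sum and the scale $w$ with $A_{W_c}/4\le w<A_{W_c}/2$. The quantity $M^{d+1}$ exceeds $2w$ somewhere in the child's span. By step 4, it is below $w$ at the child's end. So this child contributes a crossing of $[w,2w]$. Each scale thus contributes $O(LA_W)$ to the sum.

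For (b), we may assume $v<2A_W$. Let $w$ be the largest scale not exceeding $v/4$. A step of length more than $v$ covers more than $2w$ on one side of zero. After possibly exchanging $i$ and $j$, it crosses some $[cw,(c+1)w]\subseteq[0,A_W]$. There are $O(A_W/w)$ such intervals. ∎

### 3.3 The Metric of the Future Leaders

The remaining objects appear only in the analysis. Define
$$\rho_W=\delta+\sum_{t\in F(W)}\big|\partial x_t^{\mathrm{end}(W)}\big|,\qquad \omega_i(W)=\sum_{s\in W}\sum_{t\in F(s)}|x_t^s(i)-x_t^{s-1}(i)|,$$
and let $P=\sum_i\omega_i(\mathrm{root})$. For $s,s'\in W$,
$$\sum_{t\in F(W)}|x_t^s(i)-x_t^{s'}(i)|\le\omega_i(W).\tag{3}$$

We first show that points which are close at the witness times of a window were close throughout it, up to errors of small total size.

**Lemma 8** *Let $K_d=(128L)^d$. There are numbers $e_i(W)\ge\omega_i(W)$, with $e_i(\mathrm{root})\ge2\bar a_i$, such that for every window of depth $d$,*
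$$A_W(i,j)\le K_d\,\rho_W(i,j)+e_i(W)+e_j(W).\tag{4}$$
*Their total $E=\sum_W\sum_ie_i(W)$ satisfies $E\lesssim P+\sum_i\bar a_i$.*

**Proof** For the root take $e_i=2\bar a_i+\omega_i(\mathrm{root})$. This works because $|\partial x^0(i,j)|\le|\partial X_r(i,j)|+\bar a_i+\bar a_j$.

Suppose the numbers have been defined for a window $W$ of depth $d<D$. For $t\in F(W_1)$, let $v_t=x_t^{\min\{t,\mathrm{end}(W)\}}$, and put
$$\sigma_c=\delta+\sum_{t\in F(W_c)}|\partial v_t|.$$
If $t\in F(W_c)$ and $\mathrm{end}(W_c)<s\le\min\{t,\mathrm{end}(W)\}$, then $t\in F(s)$. Hence
$$\sigma_c(i,j)\le\rho_{W_c}(i,j)+\omega_i(W)+\omega_j(W).\tag{5}$$

*Random partitions.* Fix a scale $R\ge4\delta$. Independently for each $t$, divide the real line into cells of length $R$ with a uniformly random shift. Let $\mathcal P_c$ be the partition of $V$ in which $i$ and $j$ are together when $v_t(i)$ and $v_t(j)$ share a cell for every $t\in F(W_c)$. These partitions become coarser as $c$ increases. Points that are together in $\mathcal P_c$ satisfy $|\partial X_{\mathrm{end}(W_c)}|\le R$.

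A pair is separated by $\mathcal P_c$ with probability at most $\sigma_c/R$. It is together in $\mathcal P_m$ with probability at most $\exp(-(\rho_W-\delta)/R)$. Call the shifts *good* if every pair together in $\mathcal P_m$ has $\rho_W\le2LR$. By a union bound, this has probability at least $1-9n^2e^{-L}\ge3/4$.

Let $H=8LK_dR$, and let $\mathcal P_c(i)$ be the class of $i$. Define
$$\xi_i^c(R)=\mathbf E\left[\frac{\mathbf 1[\text{good}]}{|\mathcal P_c(i)|}\sum_{k\in\mathcal P_c(i)}A_{W_c}(i,k)\,\mathbf 1[A_{W_c}(i,k)>H]\right].$$

Given $i,j,c$, choose $R$ with $4\sigma_c(i,j)\le R<8\sigma_c(i,j)$. With probability at least $1/2$, the shifts are good and $i,j$ share a class. On this event, average the triangle inequality over a third point of that class. Taking expectations gives
$$A_{W_c}(i,j)\le2H+2\xi_i^c(R)+2\xi_j^c(R).$$
Here $2H\le K_{d+1}\sigma_c(i,j)$. By (5), inequality (4) holds for $W_c$ with
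$$e_i(W_c)=K_{d+1}\,\omega_i(W)+2\sum_{R\ge4\delta}\xi_i^c(R).$$

*Bounding the total.* Fix $R$ and good shifts. Let $\pi_{ik}$ be the reciprocal of the size of the smallest class, among all the $\mathcal P_c$, that contains $i$ and $k$. Set $\pi_{ik}=0$ if there is none. This matrix is symmetric. The $p$th point to join the class of $i$ has weight at most $1/p$, so the row sums are $O(L)$.

Suppose $i,k$ are together in $\mathcal P_c$ and $A_{W_c}(i,k)>H$. Then $W_c$ is counted in Lemma 7(a). Also $A_W(i,k)>H\ge4K_d\rho_W(i,k)$, so (4) gives $A_W(i,k)\le2(e_i(W)+e_k(W))$.

The expressions inside the expectation, summed over $c$ and $i$, are therefore at most
$$O(L^2)\sum_{i,k}\pi_{ik}\big(e_i(W)+e_k(W)\big)=O(L^3)\sum_ie_i(W).$$
Now sum over scales and over windows of depth $d$. If $E_d$ is the total error at depth $d$, we obtain
$$E_{d+1}\le O(L^4)E_d+mK_{d+1}P.$$
The factor $m$ appears only in the additive term, so $E\lesssim E_0+P$. ∎

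For a single step, the large constant $K_d$ can be replaced by the small constant $\eta$.

**Lemma 9** *There are numbers $\varepsilon_s(i)\ge0$ with $\sum_{s,i}\varepsilon_s(i)\lesssim E$ such that, for all $s,i,j$,*
$$|\partial u_s(i,j)|\le\eta\,\rho_s(i,j)+\varepsilon_s(i)+\varepsilon_s(j).$$

**Proof** Write $K=K_D$. For each round $s$ and scale $R\ge\delta$, choose a maximal matching among the pairs satisfying
$$R/2<\rho_s\le R\qquad\text{and}\qquad|\partial u_s|>\eta\rho_s.$$
Set
$$\varepsilon_s(i)=2e_i(s)+\sum_R2KR\cdot\mathbf 1[i\text{ is matched at }(s,R)].$$
Every pair with $|\partial u_s|>\eta\rho_s$ has a matched endpoint at its scale. The required inequality then follows from $|\partial u_s|\le2A_s$ and (4).

Fix $R$. An *event* is a round together with a pair matched in that round at scale $R$. It remains to show that the number of events is $\lesssim E/R$.

*Pieces.* Call $W$ *calm* for $i$ if $e_i(W')\le\eta R/16$ for all windows $W'\subseteq W$. The number of pairs $(i,W)$ that are not calm is at most
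$$Q=\frac{16(D+1)E}{\eta R}.$$
Discard the events whose round is not calm for one of their two points. There are at most $Q$ of them.

A *piece* is a pair $(i,W)$ in which $W$ is a maximal calm window for $i$. At most $mQ$ pieces have a window other than the root. Each remaining event, at round $s$, determines pieces $(i,W)$ and $(j,W')$, named so that $s\in W\subseteq W'$. Since $W$ is calm for both points, (3) gives $\rho_W(i,j)\le2R$. By (4),
$$A_W(i,j)\le3KR.\tag{6}$$

*Representatives.* For each time $t$, take an independently shifted grid with cells of length $4R$. For a piece $(i,W)$ and a window $W'\supseteq W$, define the piece's *$W'$-label* to be the list of cells containing $x_t^{\mathrm{end}(W)}(i)$, for $t\in F(W')$.

For the two pieces of an event, (3) gives
$$\sum_{t\in F(W')}\big|x_t^{\mathrm{end}(W)}(i)-x_t^{\mathrm{end}(W')}(j)\big|\le\rho_s(i,j)+\omega_i(W)+\omega_j(W')\le2R.$$
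Their $W'$-labels therefore agree with probability at least $1/2$. Fix shifts for which this happens in at least half of the remaining events, and keep only those events.

For each $W'$, group the pieces with window $W'$ by their $W'$-label, and choose one representative from each group. Every piece is associated, through its labels, with at most $D+1$ representatives. The two pieces of a kept event share a representative $(k,W')$.

Equality of labels gives $\rho_{W'}(j,k)\le5qR$, so $A_{W'}(j,k)\le6KqR$ by (4). Together with (6) and $A_W\le A_{W'}$, this gives $A_W(i,k)\le9KqR$.

*Charging.* Since $|\partial u_s(i,j)|>\eta R/2$, one of $|\partial u_s(i,k)|$ and $|\partial u_s(j,k)|$ exceeds $\eta R/4$. Charge the event to the corresponding piece and its representative.

The charged piece cannot have the root as its window. Otherwise the root would be calm both for its point and for $k$, and both would have $|u_s|\le2\bar a\le\eta R/16$.

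By Lemma 7(b), a given piece and representative are charged in $O(L(Kq/\eta)^2)$ rounds. They are charged at most once per round, because the events of a round form a matching. The total number of events is thus at most
$$Q+2mQ(D+1)\cdot O\big(L(Kq/\eta)^2\big)\lesssim E/R.$$
∎

### 3.4 The Loss Bound

**Proof [Theorem 2]** Let $\bar x_s$, $\bar g_s$ and $\bar\rho_s$ be the averages of $x_t^s$, $\hat g_s(x_t^s)$ and $|\partial x_t^s|$ over $t\in F(s)$.

We first correct $u_s$ so that Lemma 5 applies. Fix $s$, and put $\lambda=\bar\rho_s/(10L^2)$ and $\varepsilon(i)=\varepsilon_s(i)+\delta$. Lemma 9 gives
$$|\partial u_s(i,j)|\le\lambda(i,j)+\varepsilon(i)+\varepsilon(j).$$
The function $v(i)=\min_j\{u_s(j)+\varepsilon(j)+\lambda(i,j)\}$ therefore satisfies $|\partial v|\le\lambda$ and $|v(i)-u_s(i)|\le\varepsilon(i)$.

Let $d_i$ be the $\lambda$-distance from $i$ to the anchors. Obtain $u'_s(i)$ by clipping $v(i)$ to $[-d_i,d_i]$. Then $|\partial u_s'|\le\lambda$, and $u'_s$ vanishes on the anchors. Each of the two kinds of anchor has a copy with error at most $\varepsilon^\circ=\frac1n\sum_j\varepsilon(j)$. Hence $|u_s(i)|\le d_i+\varepsilon(i)+\varepsilon^\circ$, and so $|u'_s(i)-u_s(i)|\le2\varepsilon(i)+\varepsilon^\circ$. Summing, and using Lemmas 8 and 9 and (2),
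$$\sum_s\|u_s-u_s'\|_1\lesssim P+G+1.\tag{7}$$

Since $X_{s-1}=X_s+u_s$, the subgradient inequality at $X_{s-1}$ gives
$$\hat g_s(X_{s-1})\le\hat g_s(\bar x_s+u'_s)+\langle\theta_s,X_s-\bar x_s\rangle+\|u_s-u'_s\|_1.$$
By Lemma 5, the first term on the right is at most $O(L)\bar g_s+n\delta$. Put
$$Y=\sum_s\bar g_s+P/q+G\ \ge 0,\qquad\Delta=\sum_s\langle\theta_s,X_s-\bar x_s\rangle.$$
By (7), there is an integer $\Gamma_1=(mL^D)^{O(1)}$, independent of $\kappa$, such that
$$\sum_s\hat g_s(X_{s-1})\le\Delta+\Gamma_1(Y+1).\tag{8}$$
Lemma 6, applied to an optimal trajectory, gives
$$Y+\kappa\Delta\le(2J+1)\,\mathrm{OPT}+1.\tag{9}$$
Choose $\kappa=1/(2\Gamma_1)$, multiply (9) by $2\Gamma_1$, and add (8). The result is
$$\sum_s\hat g_s(X_{s-1})+\Gamma_1Y\lesssim\mathrm{OPT}+1.$$
By (2), we also have $\|X_t-x^0\|_1\le4Y+1\lesssim\mathrm{OPT}+1$.

To remove the additive term, run Algorithm 1 from the start, but output $y_s=x^0$ as long as $\sum_{s'<s}g_{s'}(S_0)<1$. After that, output $y_s=X_{s-1}$.

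If $\sum_sg_s(S_0)<1$, the output never moves and its loss equals $\mathrm{OPT}$. Otherwise $\mathrm{OPT}\ge1$, which absorbs the additive term. In this case the initial rounds cost at most $1+\mathrm{OPT}$, because the Lipschitz property gives $g_s(S_0)\le\mathrm{OPT}$ for every $s$. ∎

## 4. The Switching Cost Setting

We first treat a fixed horizon, and then reduce an arbitrary input to horizons polynomial in $n$.

### 4.1 A Recursive Algorithm

**Lemma 10** *Let $r$ and $\Gamma\ge1$ be as in Theorem 2. For every $h\ge0$ there is a list of $r^h$ efficient deterministic algorithms for $r^h$ rounds of the switching cost setting whose average cost, including a final return to $S_0$, is at most $C_h\,\mathrm{OPT}$, where $C_h=r(24\Gamma)^h$.*

**Proof** For $h=0$, make the optimal move and return. This costs at most $2\,\mathrm{OPT}$.

For $h\ge1$, divide the rounds into $r$ equal blocks. Let $g_s(S)$ be the optimal cost of block $s$ starting from $S$. By $(*)$, these functions are a valid input for Theorem 2. Their optimum is at most $2\,\mathrm{OPT}$, as witnessed by the positions of an optimal trajectory at the starts of the blocks. Let $y_s$ be the prediction, which is available before block $s$ begins.

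An algorithm in the new list is specified by an index $j\in[r]$ and an algorithm in the previous list. In block $s$, it moves from $S_0$ to
$$S_s^j=\{y_s>\tfrac13+\tfrac j{3r}\},$$
runs the previous algorithm from there, and returns to $S_0$. It makes one recursive call per block, always on the original functions, so it is efficient.

Put $\zeta_s=\|y_s-\chi_{S_0}\|_1$. Then $|S_s^j\triangle S_0|\le3\zeta_s$, and at most $3\zeta_s$ coordinates of $y_s$ lie in $(1/3,2/3]$. Round a uniform threshold in that interval up to the next threshold on our list. Since $g_s$ is nonnegative and 1-Lipschitz, we get
$$\frac1r\sum_jg_s(S_s^j)\le3\hat g_s(y_s)+3\zeta_s/r.$$
The average cost is therefore at most
$$\sum_s\Big[6\zeta_s+C_{h-1}\big(3\hat g_s(y_s)+3\zeta_s/r\big)\Big]\le12\Gamma(r+C_{h-1})\,\mathrm{OPT}\le C_h\,\mathrm{OPT}.$$
∎

We now fix the parameters. Let
$$\Lambda=\lceil\log\log2n\rceil,\qquad D=\lceil c_0(\log n/\Lambda)^{1/3}\rceil,\qquad m=2^{D\Lambda},\qquad h=D,$$
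where $c_0$ is a large constant. Then $r=2^{D^2\Lambda}$ and $\Gamma=2^{O(D\Lambda)}$. The horizon and the ratio in Lemma 10 are
$$T=2^{D^3\Lambda}=n^{O(1)},\qquad C=2^{O(D^2\Lambda)}=\exp\big(O(\log^{2/3}n\,(\log\log2n)^{1/3})\big).$$
Let $p=2n(n+1)^2$. Since $T\ge n^{c_0^3}$ and $C=n^{o(1)}$, we may assume
$$T\ge2p(2Cn+1),\tag{10}$$
increasing $D$ for finitely many $n$ if necessary.

### 4.2 Removing the Dependence on the Horizon

Average the characteristic vectors chosen by the $T$ algorithms of Lemma 10. By convexity, this gives an efficient deterministic algorithm $\mathcal A$ whose outputs $y_t\in\mathcal K$, with $y_0=\chi_{S_0}$, satisfy
$$\sum_t\big[\hat f_t(y_t)+\|y_t-y_{t-1}\|_1\big]\le C\cdot\mathrm{OPT}\tag{11}$$
on every input of length at most $T$. Shorter inputs are padded with zero functions.

The next lemma, proved in the appendix, represents these points by only $p$ sets, which we call *particles*.

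**Lemma 11** *There is an efficient deterministic online procedure that converts $y_0=\chi_{S_0},y_1,\dots\in\mathcal K$ into $p$ sequences of sets starting at $S_0$, with two properties. For every nonnegative $f$, the average value of $f$ on the sets at time $t$ is at most $2\hat f(y_t)$. Their average total movement is at most $2\sum_t\|y_t-y_{t-1}\|_1+1$.*

**Algorithm 2** Batched Submodular Chasing

Simulate $p$ particles, initially at $S_0$, and follow one chosen uniformly at the outset. Rounds are grouped into batches. On receiving $f_t$, add it to the current batch and proceed as follows.

1. If the batch's functions sum to less than $1$ at every particle, each particle plays its current set.
2. Otherwise, close the batch. Let $g(S)$ be its optimal cost starting from $S$. Give $g$ to $\mathcal A$, and update the particles by Lemma 11. A particle now at $S'$ plays a minimizer of $f_t(S)+|S\triangle S'|$, and then returns to $S'$.
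3. After every $T$ closed batches, which form an *epoch*, return all particles to $S_0$. Restart $\mathcal A$ and the procedure of Lemma 11.

**Proof [Theorem 1]** The algorithm is efficient by $(*)$ and the bound $T=n^{O(1)}$. The simulation does not depend on which particle is followed.

Consider a closed batch, and a particle updated from $S$ to $S'$. Define its *charge* to be $g(S')+|S\triangle S'|$, which is at least $g(S)$. Any move costs at least $1$, so
$$g(S)\ge\min\Big\{1,\sum_{t\in\text{batch}}f_t(S)\Big\}.$$
The particle thus pays at most $g(S)$ before the last round of the batch. In the last round it pays at most $|S\triangle S'|+2g(S')$. Its cost is at most three times its charge. Moreover, some particle has charge at least $1$.

Let $B$ be the average total charge, and let $k$ be the number of completed epochs. We have just shown that $B\ge kT/p$.

Within an epoch, consider the positions of an optimal trajectory at the starts of the batches. They show that the optimum for the functions given to $\mathcal A$ is at most twice that trajectory's cost in the epoch, plus $n$. The extra $n$ is not needed in the first epoch. By (11), Lemma 11 and (10),
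$$B\le4C\cdot\mathrm{OPT}+1+k(2Cn+1)\le4C\cdot\mathrm{OPT}+1+B/2.$$

The returns between epochs cost at most $kn\le B$. An unfinished batch costs less than $1$. The expected cost is therefore at most $4B+1\le32C\cdot\mathrm{OPT}+9$. ∎

**Proof [Corollary 3]** With sublattice constraints, the optimal cost of a batch is still finite and satisfies $(*)$. Only these batch functions are passed to $\mathcal A$, so the proof above is unchanged. For $\{0,\dots,B\}^d$, encode each coordinate in unary. This identifies the domain isometrically with a sublattice of $2^{[dB]}$. ∎

### 4.3 Lower Bounds on the Competitive Ratio

Known results show that the ratio must grow with $n$ and that randomization is necessary. Given a task $(c_0,\dots,c_n)$ on the line $\{0,\dots,n\}$, define
$$f(S)=\min_k\{c_k+2|S\triangle[k]|\}.$$
This is submodular, by partial minimization over a chain. Replacing each played set by a minimizing $k$ gives an algorithm on the line with no greater total cost. Conversely, playing the sets $[k]$ costs no more than playing the points $k$.

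So the problem contains metrical task systems on $n+1$ points. Every randomized algorithm therefore has ratio $\Omega(\log n)$ (Bubeck et al., 2023), and every deterministic algorithm has ratio $\Omega(n)$ (Borodin et al., 1992).

## 5. Conclusions and Open Questions

With value oracles and polynomial time, one can compete within a factor $n^{o(1)}$ with the best changing sequence of sets, while paying for every change. A gap remains between this bound and $\Omega(\log n)$. Can an efficient algorithm attain a polylogarithmic ratio, or do value oracles force a larger one? Our algorithm also solves very large linear programs, and a combinatorial algorithm with a comparable guarantee would be of interest.

## Appendix A. Additional Lemmas

### A.1 Proof of Lemma 5

The *atoms* of a family of sets are the classes of elements that belong to the same members of the family. The first lemma is due to Razborov (1992), and we include its proof.

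**Lemma 12** *Let $H$ be nonnegative and submodular. Suppose $H(A_j)+H(A_j^c)\le B$ for $j=1,\dots,k$, where $k\ge1$. Then $H(A)\le(4k+2)B$ for every union $A$ of atoms of $A_1,\dots,A_k$.*

**Proof** The value of $H$ on a union or an intersection of two sets is at most the sum of their values. For every $S$, we have $S\cap A_j^c=(S\cup A_j)\cap A_j^c$. Hence
$$H(S\cap A_j)+H(S\cap A_j^c)\le H(S\cap A_j)+H(S\cup A_j)+H(A_j^c)\le H(S)+B.$$

Let $U_j$ be a uniformly random union of atoms of the first $j$ sets. It is distributed as $(U\cap A_j)\cup(U'\cap A_j^c)$, where $U,U'$ are independent copies of $U_{j-1}$. Thus $\mathbf E H(U_j)\le\mathbf E H(U_{j-1})+B$. Also $\mathbf E H(U_0)=\frac12(H(\emptyset)+H([n]))\le B/2$.

Finally, put $U=U_k$ and $U''=U\triangle A$. Then $A=(U\setminus U'')\cup(U''\setminus U)$. The sets $U$, $U''$ and their complements are all distributed as $U_k$, so $H(A)\le4\,\mathbf E H(U_k)$. ∎

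**Lemma 13** *Let $g$ be nonnegative and submodular, and let $Z=\sum_{j=1}^p\chi_{S_j}$. Let $v\in[-\frac12,\frac12]^n$ be constant on the atoms of $S_1,\dots,S_p$, and zero wherever $Z\in\{0,p\}$. Then*
$$p\,\hat g\big((Z+v)/p\big)\le O(\log n)\sum_jg(S_j).$$

**Proof** Write $\Sigma=\sum_jg(S_j)$. For any sets $T_1,\dots,T_l$, convexity of $\hat g$ gives
$$\sum_{k=1}^lg\Big(\Big\{\sum_j\chi_{T_j}\ge k\Big\}\Big)\le\sum_jg(T_j).\tag{12}$$
Define the nonnegative submodular function
$$H(A)=\sum_{k=1}^{p-1}g\big(\{Z>k\}\cup(A\cap\{Z=k\})\big).$$

By convexity, we may assume $v=\pm\frac12$ wherever $0<Z<p$. The set $A=\{v>0\}$ is a union of atoms. Listing the level sets of $Z+v$ shows that
$$p\,\hat g\big((Z+v)/p\big)=H(A)+\tfrac12g(\{Z\ge1\})+\tfrac12g(\{Z\ge p\})\le H(A)+\Sigma.$$

For $I\subseteq[p]$, let $Z_I=\sum_{j\in I}\chi_{S_j}$, and let $A_I$ be the set on which $Z_I$ is odd. With $k$ ranging over $1,\dots,|I|$,
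$$Z+\chi_{A_I}=\sum_{j\notin I}\chi_{S_j}+2\sum_{k\text{ odd}}\chi_{\{Z_I\ge k\}},\qquad Z-\chi_{A_I}=\sum_{j\notin I}\chi_{S_j}+2\sum_{k\text{ even}}\chi_{\{Z_I\ge k\}}.$$
These are sums of at least $p$ and at least $p-1$ characteristic vectors, respectively. By (12), the sets in each sum have total cost at most $2\Sigma$.

The sets appearing in $H(A_I)$ are the level sets $2,\dots,p$ of the first sum. Those in $H(A_I^c)$ are the level sets $1,\dots,p-1$ of the second. Applying (12) again gives $H(A_I)+H(A_I^c)\le4\Sigma$.

For a uniformly random $I$, the set $A_I$ separates any two distinct atoms with probability $1/2$. So some $\lceil2\log n\rceil$ sets $A_I$ separate all the atoms. Lemma 12 now gives $H(A)=O(\log n)\Sigma$. ∎

**Proof [Lemma 5]** Comparing each point with the anchors gives $|u(i)|\le\min\{\bar y(i),1-\bar y(i)\}$. Hence $\bar y+u\in\mathcal K$.

Sample $2^L$ independent sets of the form $\{y_t>\tau\}$, with $t$ and $\tau$ uniform. Each has mean characteristic vector $\bar y$ and expected cost $\bar g=\frac1p\sum_t\hat g(y_t)$. It separates $i$ and $j$ with probability $\bar\rho(i,j)$.

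For $0\le l\le L$, let $Z_l$ be the sum of the characteristic vectors of the first $2^l$ samples. Choose a representative in each atom of these samples in $V$, taking an anchor whenever possible. Let $u^l(i)$ be the value of $u$ at the representative of $i$. Both atoms at level $0$ contain anchors, so $u^0=0$.

Let $\mathcal E$ be the event that, for every $l$, each atom at level $l$ has $\bar\rho$-diameter at most $2L2^{-l}$. It fails with probability at most $(L+1)9n^2e^{-2L}\le2^{-L}$. For $l\ge1$, define
$$v_l=L2^l(u^l-u^{l-1})\mathbf 1_{\mathcal E}.$$
The two representatives of a point lie in the same atom at level $l-1$, so $|v_l|\le2/5$. Moreover, $v_l$ is constant on the atoms at level $l$ and vanishes on those containing anchors. Thus Lemma 13 applies to $Z_l$ and $v_l$.

Put $\bar u=\mathbf E[u^L\mathbf 1_{\mathcal E}]$. Then
$$\bar y+\bar u=\frac1L\sum_{l=1}^L\mathbf E\big[2^{-l}(Z_l+v_l)\big],$$
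and Jensen's inequality gives $\hat g(\bar y+\bar u)\le O(\log n)\bar g$.

On $\mathcal E$ we have $|u^L-u|\le2^{-L}/2$, and $|u|\le1/2$ everywhere. So $\|\bar u-u\|_\infty\le2^{-L}$. The Lipschitz property of $\hat g$ completes the proof. ∎

### A.2 Proof of Lemma 11

**Proof** We apply the potential of Cosson and Massoulié (2024) to the sizes of the level sets. For $0\le k\le n$, let $\pi_k(y)=\Pr_\tau[|\{y>\tau\}|=k]$, where only elements of $[n]$ are counted. When $\pi_k(y)>0$, there is a unique level set of size $k$.

Place the particles on the line $\{0,\dots,n\}$, and let $\nu_k$ be the fraction of them at $k$. Set $\alpha=(n+1)^{-2}$ and $\gamma=1+(n+1)\alpha\le2$. The potential is the minimum cost of transporting $(\nu_k+\alpha)_k$ to $\gamma\pi(y)$ on the line. Initially all particles are at $|S_0|$, and the potential is at most $\alpha n(n+1)\le1$.

Suppose an occupied position $k$ has $\nu_k+\alpha/2>\gamma\pi_k(y)$. An optimal transport plan then sends more than $\alpha/(2n)=1/p$ from $k$ to some $k'\ne k$. Move one particle from $k$ to $k'$. This lowers the potential by at least $|k-k'|/p$.

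The potential never exceeds $2n$, so this rebalancing stops after polynomially many moves. At that point every occupied position satisfies
$$\nu_k\le2\pi_k(y),\qquad\pi_k(y)\ge\alpha/4.$$
Assign to each particle the level set whose size is its position. The first inequality gives the required bound on the average of $f$.

To process $y_t$, move along the segment from $y_{t-1}$ in steps of $\ell_\infty$-length at most $\alpha/10$, and rebalance after each step. By the second inequality, every occupied set is still a level set after a step. A particle's old and new sets are therefore nested. Their symmetric difference has size equal to the particle's displacement on the line.

Coupling the thresholds shows that a step from $y$ to $y'$ raises the potential by at most $2\|y-y'\|_1$. Rebalancing lowers it by at least the average movement. Summing over the steps proves the movement bound. ∎
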